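# How the budget of Steiner points governs the approximability of bounded edge-length Steiner trees in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ terminals and a budget $k$, the bottleneck Steiner tree problem asks for a tree with at most $k$ Steiner points whose longest edge is as short as possible. For every fixed integer $s\ge1$ and every fixed $\delta>0$, we give a polynomial time algorithm with performance ratio $(s+2)/(s+1)+\delta$ for instances with $k\ge s(n-1)$, in the Euclidean and rectilinear planes. Unless P = NP, no ratio below $(s+2)/(s+1)$ is possible on the instances with $\lfloor k/(n-1)\rfloor=s$. This lower bound holds for every $s$ in the rectilinear plane and for every $s\ge2$ in the Euclidean plane. In the Euclidean case $s=1$, our ratio $3/2+\delta$ improves on $\sqrt3+\delta$. The exact Euclidean thresholds for $s=0,1$ remain open. Our main tool is an approximation scheme for the minimum number of Steiner points under an edge bound, whose error is charged only to the full components that branch.

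*Keywords:* Approximation algorithms; Steiner trees; Bottleneck Steiner trees; Relay placement; Local search

## 1. Introduction

Let $P$ be a set of $n\ge2$ terminals in the plane. An *$R$-tree* for $P$ is a tree on a superset of $P$ in which no edge is longer than $R$. Its vertices outside $P$ are *Steiner points*. Lin and Xue [12] introduced the problem STP-MSPBEL of finding an $R$-tree with the fewest Steiner points. In the *bottleneck Steiner tree problem* [17], at most $k$ Steiner points may be used and $R$ is minimized. The two problems have the same decision version. When Steiner points model amplifiers or relays, the second problem asks how much extra range an efficient algorithm needs if it may not buy any extra device.

Lin and Xue proved that subdividing the edges of a minimum spanning tree (MST) solves STP-MSPBEL within a factor of 5. The tight factor is 4 [5,13], and Cohen and Nutov [6] obtained $1+\ln4+\varepsilon$ by another method. Exact algorithms appear in [2,19].

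For the bottleneck problem, Wang and Du [17] showed that the MST heuristic has ratio 2. They also showed that ratios below 2 in the rectilinear plane, and below $\sqrt2$ in the Euclidean plane, are impossible unless P = NP. Euclidean ratios $1.866+\delta$ [18] and $\sqrt3+\delta$ [7] were obtained with randomized algorithms, and $\sqrt2+\delta$ is known when the optimal tree has no adjacent Steiner points [11].

Large budgets make the problem easier. If $k\ge s(n-1)$ with $s\ge2$, subdividing a nearly shortest Steiner tree [1,3] gives a ratio of about $(s+1)/(s-1)$. We determine the true dependence on the budget. Put

$$\rho_s=\frac{s+2}{s+1}.$$

Let $\theta$ be the infimum of the ratios achievable for the bottleneck problem in deterministic polynomial time. Let $\theta_s$ be the same infimum for the instances with $\lfloor k/(n-1)\rfloor=s$. We prove that

$$\theta_s=\min\{\theta,\rho_s\}$$

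in both planes. Assuming P ≠ NP, this gives the following values of $\theta_s$.

| $s$ | 0 | 1 | 2 | 3 | any $s\ge2$ |
|---|---|---|---|---|---|
| Rectilinear | $2$ | $3/2$ | $4/3$ | $5/4$ | $\rho_s$ |
| Euclidean | $\theta$ | $\min\{\theta,3/2\}$ | $4/3$ | $5/4$ | $\rho_s$ |

We do not determine the Euclidean value of $\theta$, and we do not improve the known bounds on it.

The algorithm rests on a result about STP-MSPBEL itself. For fixed $\varepsilon>0$, we can match the number of Steiner points of any $R$-tree, up to $\varepsilon$ times the number lying in its branching full components. In particular, this is a polynomial time approximation scheme. The finer error term matters when $k$ is close to $s(n-1)$, since longer edges may then save only a vanishing fraction of the Steiner points.

Improving an MST by contracting small terminal sets is an idea of Zelikovsky [20]. The analysis of local search by separators is due to Chan and Har-Peled [4] and Mustafa and Ray [15], and the shifted grid to Hochbaum and Maass [8]. Our addition is an exchange argument that works at all length scales at once and loses nothing on the MST edges.

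Section 2 contains the lower bounds and Section 3 the approximation scheme. Section 4 turns the scheme into the bottleneck algorithm, and Section 5 discusses what is left open.

## 2. Hardness for a given budget

Lengths are either Euclidean or rectilinear, and all proofs apply to both. Inputs are rational numbers in binary, and terminals are distinct. A path of equally spaced Steiner points is output by giving its ends and the number of points.

We write $\#(T)$ for the number of Steiner points of $T$. Steiner points of degree one are always pruned. We allow coinciding vertices, since they can be merged at no cost. A *full component* of $T$ is a connected component of $T-P$ together with the adjacent terminals. It is *branching* if it has at least three terminals. The number of Steiner points in branching full components is denoted by $b(T)$.

**Problem 1** (*Bottleneck Steiner tree*). Given $P$ and an integer $k\ge0$, find the least $R$ for which $P$ has an $R$-tree $T$ with $\#(T)\le k$, together with such a tree.

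**Problem 2** (*Bottleneck Steiner tree of density $s$*). Solve Problem 1 for instances with $s(n-1)\le k<(s+1)(n-1)$.

The optimum $R^*$ is at least the smallest terminal distance divided by $k+1$, and at most the largest terminal distance. Hence, for fixed $\delta>0$, we can list polynomially many rational *trial values*, one of which lies in $[R^*,(1+\delta)R^*]$.

**Theorem 3.** *Fix an integer $s\ge0$ and a rational $\alpha$ with $1<\alpha<\rho_s$. If Problem 2 has a polynomial time algorithm with ratio $\alpha$, then Problem 1 has one with ratio $(1+\delta)\alpha$ for every fixed $\delta>0$.*

**Proof.** Let $(P,k)$ be given. Choose a constant $s'\ge1$ with $\rho_{s'}<\alpha$. If $k\ge s'(n-1)$, we use Theorem 13, whose proof does not rely on the present theorem. So we may assume $k=O(n)$.

Take a trial value $R$ and scale it to 1. Let $p_0=(x_0,y_0)$ be a rightmost terminal, and put $a=2k+3$ and $u=s(n+a)$. Form $P'$ by adding to $P$ the terminals

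$$p_0+(i,0)\quad(1\le i\le a),\qquad p_0+(a+i(s+2),0)\quad(1\le i\le u).$$

Let $k'=k+(s+1)u$. Since $|P'|=n+a+u$ and $a>k$, we have

$$s(|P'|-1)\le k'<(s+1)(|P'|-1).$$

If $R^*\le1$, we can put $s+1$ Steiner points in each of the $u$ long gaps and obtain a 1-tree for $P'$ within the budget $k'$. The assumed algorithm then returns an $\alpha$-tree $T'$ for $P'$ with $\#(T')\le k'$. It suffices to convert any such $T'$ into an $\alpha$-tree for $P$ with at most $k$ Steiner points.

Each long gap defines an open vertical strip of width $s+2$ that contains no terminal. A path across the strip has at least $(s+2)/\alpha>s+1$ edges, so the strip contains at least $s+1$ Steiner points. Thus at most $k$ Steiner points lie in the half-plane $H=\{x\le x_0+a\}$.

Consider a full component with a terminal in $P$. If one of its Steiner points lay outside $H$, a path to the first such point would have more than $a/2$ edges. That path would contain at least $k+1$ Steiner points in $H$, which is impossible. Hence all these full components together have at most $k$ Steiner points.

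Delete the other Steiner points and apply the map $(x,y)\mapsto(\min\{x,x_0\},y)$. This map increases no distance, fixes $P$, and sends every added terminal to $p_0$. The deleted components were attached only to added terminals, so the image is connected. It contains the required tree.

We return the best tree found over all trial values. □

Since $\rho_s\le2$ for all $s$ and $\rho_s<\sqrt2$ for $s\ge2$, the lower bounds of Wang and Du [17] now give the next theorem.

**Theorem 4.** *Unless* P = NP, *Problem 2 has no polynomial time algorithm with a ratio below $\rho_s$, for any $s\ge0$ in the rectilinear plane and any $s\ge2$ in the Euclidean plane.*

## 3. The exchange heuristic

In this section the edge bound is given and is scaled to 1. Fix $0<\varepsilon\le1$, and put

$$\beta=1/\lceil5/\varepsilon\rceil,\qquad h=4\cdot2^{2/\beta}.$$

For $K\subseteq P$, let $c(K)$ be the least number of Steiner points in a 1-tree for the terminal set $K$. A *piece* is a set $K$ with $2\le|K|\le h$. For a family $X$ of pieces, write $c(X)=\sum_{K\in X}c(K)$.

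We use the following case of a theorem of Cohen and Nutov [6, Theorem 4].

**Lemma 5.** *For every terminal set $Q$ with $|Q|\ge2$, there is a family of pieces that forms a connected hypergraph on $Q$ and has total cost at most $(1+\beta)c(Q)$.*

The cost of a piece can be computed in polynomial time. After Steiner points of degree two are suppressed, only a bounded number of topologies remain. For each topology, consider the vectors $(\ell_e)$ with $\ell_e\ge1$ for which the Steiner points can be placed so that every edge $e$ has length at most $\ell_e$. As in [19], these vectors form a convex set, and we must minimize $\sum_e\ell_e$ over its integer points.

Khachiyan and Porkolab [9] showed that this takes polynomial time for a convex set defined by a first-order formula over the reals with a fixed number of variables. The positions of the Steiner points are then found by solving a semialgebraic system of fixed size.

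Give each pair of terminals $p,p'$ the weight $\lceil\|p-p'\|\rceil-1$. Let $M(X)$ be the least weight of a set of pairs that connects $P$ once every piece of $X$ has been contracted. Thus $M(X)$ is found by an MST computation, and $M(\emptyset)$ is the value of the MST heuristic. Define

$$f(X)=c(X)+M(X),\qquad F(X)=f(X)+\beta\,c(X).$$

Optimal trees for the pieces, together with the subdivided MST edges, give a 1-tree for $P$ with at most $f(X)$ Steiner points.

A family $X$ is *clean* if deleting any one piece strictly increases $F$. To *clean* a family, we delete pieces one at a time as long as $F$ does not increase. The algorithm is shown in Fig. 1, where $q$ is the constant of Lemma 9.

| | Exchange Heuristic |
|---|---|
| Input: | A terminal set $P$ and the edge bound 1. |
| Output: | A 1-tree $T_A$ for $P$. |
| Step 1. | Set $X_0=\emptyset$ and $I=\lceil4n\ln((M(\emptyset)+1)/\beta)\rceil$. |
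| Step 2. | For $j=1,\dots,I$, minimize $F$ over all families obtained from $X_{j-1}$ by deleting at most $q$ pieces and inserting at most $q$ pieces. Clean a minimizer and call the result $X_j$. |
| Step 3. | Output the tree of a family $X_j$, $0\le j\le I$, with the least $f(X_j)$. |

Fig. 1. The exchange heuristic.

For fixed $\varepsilon$ the running time is polynomial.

For an integer *level* $t\ge1$, join two terminals if their distance is at most $t$, and call the resulting components *$t$-clusters*. Let $\kappa_t(X)$ be the number of components that remain when the pieces of $X$ are also contracted. Kruskal's algorithm chooses exactly $\kappa_t(X)-1$ pairs of weight at least $t$. Therefore

$$M(X)=\sum_{t\ge1}\big(\kappa_t(X)-1\big).\tag{1}$$

A piece is *active* at level $t$ if it meets at least two $t$-clusters.

**Lemma 6.**

(i) *If a piece $K$ is active at level $t$, then $t\le c(K)$. If $c(K)\ge1$, the diameter of $K$ is at most $h\,c(K)$.*

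(ii) *Let $X$ be clean and let $\tau$ be a level. Let $Z\subseteq X$ be a nonempty family of pieces satisfying $c(K)\ge h(\tau-1)$. Then $Z$ meets more than $|Z|$ of the $\tau$-clusters.*

(iii) *A clean family has fewer than $n$ pieces, each of cost at least 1.*

**Proof.** (i) An optimal tree for an active piece contains a path between terminals of different $t$-clusters whose inner vertices are all Steiner points. Hence $t<c(K)+1$. The diameter bound holds because the tree has at most $c(K)+h-1$ edges.

(ii) Suppose that $\kappa_\tau(X\setminus\{K\})=\kappa_\tau(X)$ for some $K\in Z$. Then the same equality holds at every higher level. By (1), deleting $K$ increases $M$ by at most $h(\tau-1)\le c(K)$, which contradicts cleanness.

So each piece of $Z$ joins $\tau$-clusters that the other pieces leave disconnected. If we insert the pieces of $Z$ one at a time, the number of components on the clusters met by $Z$ drops at every step. This proves (ii).

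(iii) Apply (ii) with $\tau=1$, first to $X$ and then to each single piece, and use (i). □

Suppose that a family of pieces is partitioned into groups. For a $t$-cluster $C$, let $\mu(C)$ be the number of groups containing a piece that meets $C$. The *overlap* of the partition at level $t$ is

$$\sum_C\max\{\mu(C)-1,0\}.$$

Deleting a piece never increases the overlap. Inserting a piece, into an old or a new group, increases it by at most $h$.

In what follows, a piece belonging to two families $X$ and $Y$ is counted twice in their disjoint union $X\sqcup Y$.

**Lemma 7.** *Let $X\sqcup Y$ be partitioned into groups $U_i\sqcup V_i$, where $U_i\subseteq X$ and $V_i\subseteq Y$. Put $X^i=(X\setminus U_i)\cup V_i$. Let $e_t$ be the overlap at level $t$ of the pieces active at that level. Then*

$$\sum_i\big(\kappa_t(X^i)-\kappa_t(X)\big)\le\kappa_t(Y)-\kappa_t(X)+3e_t.$$

**Proof.** Inactive pieces do not affect $\kappa_t$, so we discard them. Regard the others as hyperedges on the $t$-clusters. The function $r(Z)=\kappa_t(\emptyset)-\kappa_t(Z)$ is the graphic matroid rank of the pairs covered by the hyperedges in $Z$. It is therefore monotone and submodular.

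Let $S$ be the set of clusters with $\mu\ge2$, and let $s_i$ be the number of these met by group $i$. Then $|S|\le e_t$ and $\sum_is_i\le2e_t$. Treat $S$ as one more hyperedge and put

$$r'(Z)=r(Z\cup\{S\})-r(\{S\}).$$

After $S$ is contracted, different groups share at most the contracted vertex. Hence $r'$ is additive over the groups. By submodularity,

$$r(X)-r(X\setminus U_i)\le r(U_i)\le r'(U_i)+s_i,$$

$$r(X^i)-r(X\setminus U_i)\ge r'(X^i)-r'(X\setminus U_i)=r'(V_i).$$

Subtracting and summing over $i$ gives

$$\sum_i\big(r(X)-r(X^i)\big)\le r'(X)-r'(Y)+2e_t.$$

The lemma follows because $r'(X)\le r(X)$ and $r'(Y)\ge r(Y)-|S|$. □

We next use the geometry of the plane. *Draw* a $t$-cluster as the union of its terminals and all segments of length at most $t$ between them. Every point of the drawing is within $t/2$ of one of these terminals. Consequently, distinct $t$-clusters have disjoint drawings.

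Let $D$ be a positive integer and let $t\ge\tau$. An axis-parallel square of side $D\tau$ meets the drawings of at most

$$\Delta=4(D+1)^2\tag{2}$$

of the $t$-clusters. Indeed, each such cluster has a terminal in the concentric square of side $(D+1)t$. That square splits into $\Delta$ squares of side $t/2$, each containing terminals of at most one cluster.

We need Lee's separator theorem [10]. If a connected intersection graph of curves in the plane has $v$ vertices and $m\ge1$ edges, then $O(\sqrt m)$ vertices can be deleted so that every remaining component has at most $2v/3$ vertices. The theorem also applies to squares and drawings of clusters. Each of these can be replaced by a curve inside it that visits one chosen point of each pairwise intersection.

**Lemma 8.** *For every positive integer $D$ and every $\xi>0$, there is a constant $q=q(h,D,\xi)$ with the following property. Let $\tau$ be a level, and take a square grid of side $D\tau$. Let $Z$ be a family of pieces, repetitions allowed, each lying in one cell and with at most $2\Delta$ in each cell. Then $Z$ has a partition into groups of size at most $q$ whose overlap is at most $\xi|Z|$ at every level $t\ge\tau$.*

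**Proof.** Let $\nu_t(G)$ be the number of $t$-clusters met by a family $G$. It is nonincreasing in $t$. The overlap of a partition at level $t$ equals $\sum_G\nu_t(G)-\nu_t(Z)$, where $G$ ranges over the groups.

Put $t_1=\tau$. As long as possible, let $t_{j+1}$ be the least level with

$$\nu_{t_{j+1}}(Z)<\nu_{t_j}(Z)-\xi|Z|/2.$$

Since $\nu_\tau(Z)\le h|Z|$, at most $J=2h/\xi+1$ levels are selected. For any partition, the overlap at a level $t\ge\tau$ exceeds that at the last selected level $t_j\le t$ by at most $\xi|Z|/2$. It is thus enough to obtain overlap at most $\xi|Z|/2$ at the selected levels.

Let $A$ be a set of more than three occupied cells. Form the intersection graph of these closed cells and of all cluster drawings, at selected levels, that meet them. A cell meets at most eight other cells and at most $J\Delta$ drawings. A drawing meets only one drawing at each higher level. So the graph has $O(|A|)$ vertices and edges. Here and below, constants depend only on $h$, $D$ and $\xi$.

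A bounded number of applications of Lee's theorem deletes $O(\sqrt{|A|})$ vertices and leaves components with at most $|A|/3$ vertices each. Distribute these components and the deleted cells between two sides so that each side has at most $2|A|/3$ cells.

A cluster of a selected level that meets pieces on both sides is either deleted or adjacent to a deleted cell. By (2), there are at most $C_0\sqrt{|A|}$ such clusters, for a constant $C_0$.

Start from the set of all occupied cells, and split recursively until every set has at most $q_0\ge3$ cells. The pieces in one final set form a group. At a selected level, the overlap is the sum, over all splits, of the number of clusters meeting pieces on both sides.

Charge $C_0/\sqrt{|A|}$ to each cell of a set $A$ that is split. The sizes of the sets containing a given cell decrease geometrically, so its total charge is at most

$$\frac{C_0}{\sqrt{q_0}}\sum_{i\ge0}(2/3)^{i/2}\le\frac{6C_0}{\sqrt{q_0}}.$$

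There are at most $|Z|$ occupied cells. We may therefore take an integer $q_0\ge\max\{3,(12C_0/\xi)^2\}$ and put $q=2\Delta q_0$. □

**Lemma 9.** *There is a constant $q$, depending only on $\varepsilon$, with the following property. For any clean families $X$ and $Y$, the family $X\sqcup Y$ has a partition into groups of size at most $q$ such that, in the notation of Lemma 7,*

$$\sum_i\big(F(X^i)-F(X)\big)\le F(Y)-F(X)+\frac\beta2\big(c(X)+c(Y)\big).$$

**Proof.** Put

$$\Gamma=c(X)+c(Y),\quad g=12(h+1)/\beta,\quad W=hg,\quad D=2hgW^g,\quad \xi=1/(gW^g).$$

Choose a residue class modulo $g$ such that the pieces with $\lfloor\log_Wc(K)\rfloor$ in this class have total cost at most $\Gamma/g$. Call these pieces *exceptional*. Every other piece belongs to exactly one of the families

$$Z_a=\{K\in X\sqcup Y: W^{a+1}\le c(K)<W^{a+g}\},$$

where $a$ ranges over the integers in the chosen class. Put $\tau_a=\max\{1,W^a\}$. For $K\in Z_a$ we have

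$$\tau_a\le c(K)\le W^g\tau_a,\qquad h(\tau_a-1)\le c(K)/g.\tag{3}$$

For each $a$, take a randomly shifted grid of side $D\tau_a$. By Lemma 6(i) and (3), a piece of $Z_a$ fails to lie inside one cell with probability at most $2hW^g/D=1/g$. Fix a shift for which the failing pieces cost at most $c(Z_a)/g$. Remove them from $Z_a$ and declare them exceptional too. The exceptional pieces now have total cost at most $2\Gamma/g$.

By Lemma 6(ii), (2) and (3), a cell contains fewer than $\Delta$ pieces of $Z_a$ from $X$, and likewise from $Y$. So we may partition each $Z_a$ by Lemma 8. Each exceptional piece forms a group by itself.

To bound $\sum_te_t$, fix a level $t$ and let $a$ be the index with $W^a\le t<W^{a+g}$. By Lemma 6(i), no piece of $Z_{a'}$ with $a'<a$ is active at level $t$. Since $t\ge\tau_a$, the overlap $e_t$ is at most $\xi|Z_a|$ plus $h$ for each active piece outside $Z_a$. Summing over $t$ gives three contributions.

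- The term $\xi|Z_a|$ occurs at no more than $W^g\tau_a$ levels. By (3), it contributes at most $c(Z_a)/g$. The total over $a$ is at most $\Gamma/g$.
- An exceptional piece $K$ is active at no more than $c(K)$ levels. These pieces contribute at most $2h\Gamma/g$.
- A piece $K\in Z_{a'}$ is counted separately only when $a'>a$, and then $t<\tau_{a'}$. By (3), it contributes at most $c(K)/g$. The total is at most $\Gamma/g$.

Hence $3\sum_te_t\le6(h+1)\Gamma/g=\beta\Gamma/2$. Lemma 7 and (1) give

$$\sum_i\big(M(X^i)-M(X)\big)\le M(Y)-M(X)+\beta\Gamma/2.$$

We also have $\sum_i(c(X^i)-c(X))\le c(Y)-c(X)$. Adding $1+\beta$ times this inequality completes the proof. □

We can now compare $T_A$ with an arbitrary 1-tree $T$. Apply Lemma 5 to the terminal set of each branching full component of $T$, and let $Y_0$ be the union of the resulting families. Every other full component is a path between two terminals. Thus

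$$c(Y_0)\le(1+\beta)b(T),\qquad M(Y_0)\le\#(T)-b(T).$$

Clean $Y_0$ to obtain $Y$. Cleaning increases neither $F$ nor $c$, so

$$F(Y)+\beta c(Y)\le(1+2\beta)c(Y_0)+M(Y_0)\le\#(T)+5\beta\,b(T).\tag{4}$$

We claim that $f(X_j)\le F(Y)+\beta c(Y)$ for some $j\le I$. Suppose not. Then every gap $G_j=F(X_j)-F(Y)$ satisfies

$$G_j>\beta\big(c(X_j)+c(Y)\big)\ge0.$$

Apply Lemma 9 to $X_j$ and $Y$. The right-hand side of its inequality is less than $-G_j/2$, and by Lemma 6(iii) there are at most $2n$ groups. So some exchange allowed in Step 2 decreases $F$ by at least $G_j/(4n)$. It follows that

$$G_I\le\Big(1-\frac1{4n}\Big)^IM(\emptyset)<\beta.$$

But $1/\beta$ is an integer, so $G_I$ is a positive multiple of $\beta$. This contradiction proves the claim. Together with (4), it yields the main result of this section.

**Theorem 10.** *Fix $0<\varepsilon\le1$. In the Euclidean or rectilinear plane, the exchange heuristic computes in polynomial time an $R$-tree $T_A$ such that*

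$$\#(T_A)\le\#(T)+\varepsilon\,b(T)$$

*for every $R$-tree $T$ for the same terminals.*

## 4. Trading edge-length for Steiner points

We show that raising the edge bound by the factor $\rho_s$ leaves enough of the budget unused to pay for the error in Theorem 10.

**Lemma 11.** *Let $s\ge1$. Consider a full component with $N$ terminals, $m$ Steiner points, edges of length at most 1, and maximum degree at most five. Its terminals have a $\rho_s$-tree with $m-\sigma$ Steiner points, where $\sigma\ge0$ and*

$$(s+9)\sigma\ge m-s(N-1)+(N-2).$$

**Proof.** Root the component at a terminal, and give every terminal the label 0. Process each Steiner point $v$ after its children, using the first rule that applies.

(a) If a child of $v$ is marked, give $v$ the label 0.

(b) If a child of $v$ has label $s$, *mark* $v$ and call one such child its *substitute*. A marked vertex has no label.

(c) Give $v$ the smallest label of a child, plus one.

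All labels lie in $\{0,\dots,s\}$. Move each Steiner point of label $i$ along the fraction $i/(s+1)$ of the original edge to its parent. Identify each marked vertex with its moved substitute. This displaces a marked vertex by at most $1/(s+1)$. If $\sigma$ vertices are marked, the new tree has $m-\sigma$ Steiner points.

Consider an edge from a child $u$ to its parent $v$. By rule (a), they are not both marked.

- If $u$ is marked, then $v$ has label 0 and does not move.
- If $v$ is marked, then $u$ stays on the original segment $uv$.
- If neither is marked, the label of $v$ exceeds that of $u$ by at most one.

In each case the triangle inequality bounds the new length by $1+1/(s+1)=\rho_s$.

It remains to count. Let $z$ be the number of Steiner points of label 0. Each has a marked child, so $z\le\sigma$. A vertex of label $i\ge1$ has a child of label $i-1$. Hence each of the labels $1,\dots,s-1$ occurs at most $N-1+z$ times.

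The parent of a vertex of label $s$ is the root, a marked vertex, or a Steiner point of label 0. The root has one child and each Steiner point has at most four. So label $s$ occurs at most $1+4(\sigma+z)$ times. Altogether,

$$\begin{aligned}m&\le\sigma+z+(s-1)(N-1+z)+1+4(\sigma+z)\\&\le(s+9)\sigma+(s-1)(N-1)+1.\end{aligned}$$

This is the stated inequality. □

The next theorem needs only $s$ Steiner points per gap between clusters, however many terminals the clusters contain.

**Theorem 12.** *Fix an integer $s\ge1$. Suppose that $P$, in the Euclidean or rectilinear plane, has an $R$-tree with at most $k$ Steiner points. Let $\gamma$ be the number of components of the graph joining terminals at distance at most $\rho_sR$. If $k\ge s(\gamma-1)$, then a $\rho_sR$-tree with at most $k$ Steiner points can be computed from $P$ and $R$ in polynomial time.*

**Proof.** Scale $R$ to 1. Every finite point set in either plane has an MST of maximum degree at most five [14,16], and an MST minimizes the longest edge. So $P$ has a 1-tree $T$ with $\#(T)\le k$ and maximum degree at most five.

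Take a spanning tree of each of the $\gamma$ components, with edges of length at most $\rho_s$. Extend this forest to a tree using edges of $T$, and prune Steiner leaves. The full components of the result are subtrees of $T$. If the $i$th has $N_i$ terminals and $m_i$ Steiner points, then

$$\sum_i(N_i-1)=\gamma-1,\qquad m:=\sum_im_i\le k.$$

Apply Lemma 11 to each full component, with savings $\sigma_i$, and put $\sigma=\sum_i\sigma_i$. We obtain a $\rho_s$-tree $T'$ with $m-\sigma$ Steiner points. Its unused budget is

$$\lambda=k-m+\sigma\ge\sigma.$$

Write $L=s+9$. Summing the inequalities of Lemma 11 gives

$$\sum_i(N_i-2)\le L\sigma+s(\gamma-1)-m\le L\sigma+k-m\le L\lambda.$$

When $N_i\ge3$, the same lemma gives

$$m_i\le L\sigma_i+s(N_i-1)\le L\sigma_i+2s(N_i-2).$$

Full components with two terminals remain paths in $T'$. Therefore

$$b(T')\le L\sigma+2sL\lambda\le(2s+1)L\lambda.$$

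Run the exchange heuristic with edge bound $\rho_s$ and $\varepsilon=1/((2s+1)L)$. By Theorem 10,

$$\#(T_A)\le\#(T')+\varepsilon\,b(T')\le m-\sigma+\lambda=k.\qquad\square$$

If $k\ge s(n-1)$, the condition on $\gamma$ holds for every $R$. We run the algorithm of Theorem 12 for all trial values and keep the best output that respects the budget. Every trial value $R\ge R^*$ succeeds, which gives the following bound.

**Theorem 13.** *Fix an integer $s\ge1$ and $\delta>0$. In the Euclidean or rectilinear plane, the instances of Problem 1 with $k\ge s(n-1)$ have a deterministic polynomial time algorithm with performance ratio $\rho_s+\delta$.*

Theorem 13, together with the ratio 2 of [17] for $s=0$, gives $\theta_s\le\rho_s$. Clearly $\theta_s\le\theta$. If $\theta_s<\rho_s$, then Theorem 3 gives $\theta\le\theta_s$. With Theorem 4, we arrive at the classification announced in the introduction.

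**Theorem 14.** *In the Euclidean and rectilinear planes, $\theta_s=\min\{\theta,\rho_s\}$ for every integer $s\ge0$. If* P ≠ NP, *then $\theta_s=(s+2)/(s+1)$ for every $s\ge0$ in the rectilinear plane and every $s\ge2$ in the Euclidean plane.*

## 5. Conclusions

The extra edge-length needed to meet a budget of Steiner points in polynomial time is governed by $\lfloor k/(n-1)\rfloor$. Assuming P ≠ NP, we have found the threshold for every value of this parameter in the rectilinear plane, and for every value except 0 and 1 in the Euclidean plane. The exponent of our running time grows very quickly with $s$, and a practical algorithm with the same ratios would be of interest.

The two remaining thresholds depend only on the unrestricted Euclidean threshold $\theta$. What keeps our method from reaching $3/2$ for all budgets is the full component consisting of one Steiner point and three terminals. It branches, so Theorem 10 charges an error to it, yet longer edges need not save its Steiner point. Whether $\theta\le3/2$, or even $\theta=\sqrt2$, remains open.
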